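\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}\newtheorem{definition}[theorem]{Definition}
\newcommand{\tO}{\tilde O}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Distributed Random Walks in $\tO(\sqrt{\ell})$ Rounds and $\tO(m)$ Messages\\ on Undirected Networks, with Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the rounds and the messages needed to sample the destination of a random walk in the CONGEST model. The network is undirected, with $n$ nodes, $m$ edges and diameter $D$. Its edge weights, if any, and the walk length $\ell$ are polynomial in $n$. We give an exact algorithm that, with high probability, takes $\tO(\sqrt\ell)$ rounds and sends only $\polylog(n)$ messages over each edge. The algorithm of Das Sarma, Nanongkai, Pandurangan and Tetali (PODC 2010) takes $\tO(\sqrt{\ell D})$ rounds and $\tO(m\sqrt{\ell D})$ messages. We also sample $k$ independent destinations in $\tO(\sqrt\ell+k)$ rounds. This improves on $\tO(\sqrt{k\ell D}+k)$ and is optimal as a function of $\ell$ and $k$, up to logarithmic factors.

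A variant samples one destination in $\tO(\sqrt n+D)$ rounds and $\tO(m)$ messages. When nodes do not initially know their neighbors' IDs, both bounds are optimal, up to logarithmic factors, for long walks on weighted networks. In the same model, we prove that for $\ell=n^a$ with $0<a<2/5$ no algorithm is optimal in both measures.

The main tool is a new solver for Laplacian systems with a nonnegative diagonal added. For condition number $\kappa\le n^{O(1)}$ it takes $\tO(\sqrt\kappa)$ rounds, as Chebyshev iteration does, but it uses each edge only $\polylog(n)$ times. We apply it to mixing times and personalized PageRank.
\end{abstract}

\section{Introduction}
Networks use random walks to sample nodes, to search, and to measure their own connectivity. Forwarding a token for $\ell$ steps costs $\ell$ rounds and $\ell$ messages. Das Sarma, Nanongkai, Pandurangan and Tetali \cite{DNPT10,DNPT13} reduced the rounds to $\tO(\sqrt{\ell D})$ by preparing short walks at all nodes and stitching a few of them together. The price is that the whole network is busy during the preparation, all for one sample.

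This paper shows that a fast algorithm need not keep the network busy. A destination can be sampled in $\tO(\sqrt\ell)$ rounds while each edge is idle in all but $\polylog(n)$ of them. Many walks can therefore share the network at almost no cost in time. We then give lower bounds on rounds, on messages and on the trade-off between them, and close with two applications.

\subsection{Distributed Computing Model}
The network is a connected simple undirected graph $G=(V,E)$ with $n$ nodes, $m$ edges and hop diameter $D$. Edges may have positive integer weights of size $n^{O(1)}$. We use the synchronous CONGEST model: in a round, an edge carries at most one $O(\log n)$-bit message in each direction, whatever its weight. Local computation is free.

A node initially knows $n$, its own ID (the IDs are distinct numbers in $\{1,\dots,n^3\}$), and the weights on its ports. It does not know its neighbors' IDs. This last convention differs from \cite{DNPT10} and matters only for our message lower bounds. The notation $\tO$ hides $\polylog(n)$ factors. ``With high probability'' (w.h.p.) means with probability $1-n^{-c}$ for any desired constant $c$.

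\subsection{Problem Statement, Motivation, and Related Work}
Let $A$ be the weighted adjacency matrix, $d(v)$ the weighted degree, $W=\operatorname{diag}(d)$ and $P=W^{-1}A$. In the \emph{Single Random Walk} problem, a source $s$ is given $\ell\le n^{O(1)}$ and must output the ID of a node with distribution $P^\ell(s,\cdot)$. The problem with $k$ walks asks for $k$ independent samples, from sources that need not be distinct.

The conclusion of \cite{DNPT10} asks for round-efficient algorithms with fewer messages, and points to a gap in the bounds for $k$ walks. Pandurangan, Robinson and Scquizzato \cite{PRS} call an algorithm \emph{singularly optimal} if it meets the worst-case lower bounds on rounds and on messages together, up to logarithmic factors. They give such an algorithm for minimum spanning trees, and name random walks among the problems for which the question is open.

Three earlier approaches give fewer than $\ell$ rounds.

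\emph{Stitching} takes $\tO(\sqrt{\ell D})$ rounds and $\tO(m\sqrt{\ell D})$ messages for one walk, and $\tO(\sqrt{k\ell D}+k)$ rounds for $k$ walks \cite{DNPT13}. Its messages can be amortized over a long sequence of requests \cite{DMP}. The $\Omega(\sqrt{\ell D})$ lower bound of \cite{NDP} uses exponentially large edge multiplicities, so it does not apply to our networks.

\emph{Chebyshev approximation} replaces $P^\ell$ by a polynomial of degree $\tO(\sqrt\ell)$ (see \cite{SV}). This already yields the distribution of the destination in $\tO(\sqrt\ell)$ rounds. However, it may use every edge in every round. It costs $\tO(m\sqrt\ell)$ messages for one source, and $\tO(k\sqrt\ell)$ rounds for $k$ sources.

\emph{Rational approximation} reduces long diffusions to a few linear systems \cite{OSV,SV}. The distributed Laplacian solver of Forster et al.\ \cite{FGL} takes $(\sqrt n+D)n^{o(1)}$ rounds. Anagnostides et al.\ \cite{ALH} improve this on networks with good shortcuts. These solvers compute on minors of the network, and their bounds do not improve when the walk is short.

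\subsection{Our Results}
\begin{itemize}
\item \textbf{A Low-Congestion Solver.} We solve $k$ systems in a Laplacian plus a nonnegative diagonal, of condition number $\kappa\le n^{O(1)}$, in $\tO(\sqrt\kappa+k)$ rounds with $\tO(k)$ messages per edge (Section~\ref{sec:solver}). There is no dependence on $D$. To our knowledge, no earlier solver combined $\tO(\sqrt\kappa)$ rounds with a near-linear number of messages. The solver uses no sparsifiers, low-stretch trees or virtual edges. Once it is set up, nodes only exchange numbers with neighbors and add numbers over shallow trees.

\item \textbf{A Fast, Message-Efficient Random Walk Algorithm.} We sample one destination in $\tO(\min\{\sqrt\ell,\sqrt n+D\})$ rounds and $\tO(m)$ messages, and $k$ destinations in $\tO(\sqrt\ell+k)$ rounds (Section~\ref{sec:walk}). The output distribution is exact, and the cost bounds hold w.h.p.

\item \textbf{Lower Bounds.} Standard arguments show that long walks on weighted networks need $\tilde\Omega(\sqrt n+D)$ rounds and $\Omega(m)$ messages in the worst case. So our algorithm is singularly optimal for the class of walks of polynomial length. Short walks behave differently: any algorithm with $o(\ell/\log n)$ rounds needs $\Omega(\sqrt n/\ell^{1/4})$ messages, while token forwarding needs only $O(\ell)$ (Section~\ref{sec:lower}).

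\item \textbf{Applications.} We estimate the mixing times from $k$ sources in $\tO(D+\sqrt\tau+k)$ rounds, where $\tau$ is the largest of them. We compute $k$ personalized PageRank vectors with restart probability $\alpha$ in $\tO(\alpha^{-1/2}+k)$ rounds. Both use $\tO(k)$ messages per edge (Section~\ref{sec:apps}).
\end{itemize}

The solver draws on several known ideas. Learning coarse functions from random error vectors is the principle of adaptive and bootstrap algebraic multigrid \cite{BFM,BBKL}, and distances between test vectors appear in \cite{RSB}. Adding corrections from all scales follows \cite{BPX}. Smooth cutoffs of a spectral embedding are used in \cite{LOT}, and shifted grids at all scales precondition transshipment in \cite{She}. The diagonal shifts are from \cite{Chan}, and the clustering is that of Miller, Peng and Xu \cite{MPX}. The new step is Lemma~\ref{lem:decomp}. It shows that, on every graph, one such adaptive phase removes a $1/\polylog(n)$ fraction of the remaining error, using only functions supported on shallow clusters.

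Throughout, $L=\lceil C\log n\rceil$ for a sufficiently large constant $C$. Exponents written as $n^{O(1)}$ do not depend on $C$. We do not optimize logarithmic factors.

\section{A Low-Congestion Distributed Solver}\label{sec:solver}

\begin{definition}
A \emph{network matrix} is a symmetric matrix $M$, with $O(\log n)$-bit fixed-point entries and positive diagonal $\Delta$, such that
\[
x^TMx=\sum_{uv\in E}w_{uv}(x_u-x_v)^2+\sum_{v\in V}w_{vo}\,x_v^2
\]
with all $w_{uv},w_{vo}\ge0$. It is \emph{$\kappa$-conditioned} if $M\succeq\Delta/\kappa$.
\end{definition}

We think of $o$ as a fictitious ground node at which every vector vanishes. We always assume $\kappa\le n^{O(1)}$, so $M\succeq\lambda I$ for some $\lambda=n^{-O(1)}$. Write $\|x\|_M^2=x^TMx$ and $h=\lceil\sqrt\kappa\rceil$.

\subsection{Description of the Algorithm}
A \emph{layer} is a partition $\cC$ of $V$ into clusters, together with a function $\varphi:V\to[0,1]$. For a vector $x$ and a set $S$, let $x_S$ agree with $x$ on $S$ and vanish elsewhere. The operator of the layer is
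\[
J=\sum_{S\in\cC:\ \varphi_S\ne0}\frac{\varphi_S\varphi_S^T}{\varphi_S^TM\varphi_S}.
\]
Given a spanning tree of each cluster, applying $J$ takes one convergecast and one broadcast.

The algorithm builds operators $B_1,\dots,B_T$ in $T=O(L^{15})$ phases. To solve $Mx=b$, it starts at $x=0$ and repeats the following \emph{sweep}:
\[
x\leftarrow x+B_t(b-Mx)\qquad\text{for }t=1,\dots,T.
\]
Step $t$ multiplies the error $M^{-1}b-x$ by $I-B_tM$. Phase $t$ examines the error operator of the earlier steps,
\[
F=(I-B_{t-1}M)\cdots(I-B_1M),
\]
and constructs $B_t$ as follows.

\paragraph{Step 1: test vectors.}
Each node draws its entries of $L$ independent standard Gaussian vectors $g_1,\dots,g_L$. The network computes $f_i=Fg_i$. Put $f_i(o)=0$.

\paragraph{Step 2: grids.}
For each scale $\sigma\in\{2^{-L},2^{-L+1},\dots,2^L\}$ and shift $a\in\{0,\dots,2L-1\}$, node $v$ forms the numbers $z_i=f_i(v)/\sigma+a/(2L)$. Its \emph{$(\sigma,a)$-label} is $(\lfloor z_1\rfloor,\dots,\lfloor z_L\rfloor)$. It also computes
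\[
\beta_{\sigma,a}(v)=\min_i\dist(z_i,\mathbb Z),\qquad
\gamma_{\sigma,a}(v)=\frac{\beta_{\sigma,a}(v)}{\sum_{a'}\beta_{\sigma,a'}(v)}.
\]

\paragraph{Step 3: clusters.}
Do the following for each triple $(\sigma,a,b)$ with $\sigma<2^L$. Two nodes are in the same \emph{cell} if they have the same $(\sigma,a)$-label and the same $(2\sigma,b)$-label. Let $H$ be the subgraph formed by the edges inside cells.

Cluster $H$ by the method of \cite{MPX}, independently $L$ times. In one clustering, each node $u$ draws an exponential variable $\delta_u$ of mean $h$, and $v$ joins the node $u$ that minimizes $\dist_H(u,v)-\delta_u$. Call the resulting partitions $\cC_1,\dots,\cC_L$. If $S$ is the cluster of $v$ in $\cC_i$, put
\[
\psi_i(v)=\min\{1,\dist_H(v,V\setminus S)/h\},\qquad
\chi_i(v)=\frac{\psi_i(v)}{\sum_{i'}\psi_{i'}(v)}.
\]
For each $i$, create the layer with partition $\cC_i$ and function $\varphi=\gamma_{\sigma,a}\,\gamma_{2\sigma,b}\,\chi_i$.

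\paragraph{Step 4: averaging.}
The phase has created $\Lambda=8L^4$ layers. Let $B_t$ be the sum of their operators divided by $2\Lambda$.

\subsection{Analysis}
The main result of this section is the following.

\begin{theorem}\label{thm:solver}
Let $M$ be a $\kappa$-conditioned network matrix with $\kappa\le n^{O(1)}$, let $b_1,\dots,b_k$ have entries of size $n^{O(1)}$, and let $0<\epsilon<1$. Each node knows $\kappa$, $\epsilon$, its row of $M$ and its entries of the $b_i$.
\begin{enumerate}
\item[(a)] W.h.p., every node learns its entry of every $M^{-1}b_i$ to within $\epsilon$, in $(\sqrt\kappa+k)\polylog(n/\epsilon)$ rounds and with $k\polylog(n/\epsilon)$ messages per edge.
\item[(b)] For $k=1$, this can also be done in $(\sqrt n+D)\polylog(n/\epsilon)$ rounds with $m\polylog(n/\epsilon)$ messages in total.
\end{enumerate}
\end{theorem}

We prove it using three lemmas. We use exact arithmetic here and treat rounding in Appendix~\ref{app:round}. For a partition $\cC$, define
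\begin{equation}\label{eq:block}
\|x\|_\cC^2=\sum_{S\in\cC}x_S^TMx_S
=\sum_{uv\text{ uncut}}w_{uv}(x_u-x_v)^2+\sum_{uv\text{ cut}}w_{uv}(x_u^2+x_v^2)+\sum_vw_{vo}x_v^2 .
\end{equation}
For a matrix $X$ with rows $X_v$, let $\|X\|_\cC^2$ and $\|X\|_M^2$ be the sums of these quantities over its columns. The same formulas then hold, with Euclidean norms of rows in place of absolute values. Our potential is
\[
\Phi=\|F\|_M^2=\sum_{uv\in E}w_{uv}\|F_u-F_v\|^2+\sum_vw_{vo}\|F_v-F_o\|^2,\qquad F_o=0.
\]

\begin{lemma}\label{lem:layer}
The operator of a layer satisfies $y^TJy=\max_x\,(2x^Ty-\|x\|_\cC^2)$, where $x$ ranges over the linear combinations of the $\varphi_S$. Moreover, $0\preceq J\preceq2M^{-1}$.
\end{lemma}
\begin{proof}
If $x=\sum_S c_S\varphi_S$, then $\|x\|_\cC^2=\sum_Sc_S^2\,\varphi_S^TM\varphi_S$. Maximizing over each $c_S$ gives the formula. By \eqref{eq:block}, $\|x\|_\cC^2\ge\frac12x^TMx$. Finally, $2x^Ty-\frac12x^TMx\le2y^TM^{-1}y$ for every $x$.
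\end{proof}

Let $\rho(u,v)=\max_i|f_i(u)-f_i(v)|$. The next lemma contains all the probability that we need.

\begin{lemma}\label{lem:good}
Whatever the earlier phases did, the following hold w.h.p.\ in a given phase.
\begin{enumerate}
\item[(i)] $\|F_u-F_v\|\le\rho(u,v)\le L\|F_u-F_v\|$ for all $u,v\in V\cup\{o\}$.
\item[(ii)] Every cluster is spanned by a tree in $H$ of depth at most $hL$.
\item[(iii)] $\sum_i\psi_i(v)\ge1$ for every node $v$ and every triple $(\sigma,a,b)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The $L$ differences $f_i(u)-f_i(v)$ are independent centered Gaussians of standard deviation $\|F_u-F_v\|$. In absolute value, each exceeds one standard deviation with probability above $0.3$, and exceeds $L$ standard deviations with probability at most $2e^{-L^2/2}$.

(ii) W.h.p.\ all $\delta_u\le hL$. If $v$ joins $u$, then $\dist_H(u,v)\le\delta_u$, and every node on a shortest path from $u$ to $v$ also joins $u$.

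(iii) Fix $v$ and one clustering. By memorylessness, the smallest value of $\dist_H(u,v)-\delta_u$ is more than $2h$ below all the others with probability at least $e^{-2}$ \cite{MPX}. In that event all nodes within distance $h$ of $v$ join the same node, so $\psi_i(v)=1$. The $L$ clusterings are independent.

A union bound finishes the proof.
\end{proof}

The key lemma writes the whole error operator as a sum of low-energy pieces, one for each layer. The algorithm never computes these pieces. The idea is to round the rows of $F$ at every scale and telescope. Consecutive roundings differ by $O(\sigma)$, while the cutoff functions have slope about $1/\sigma$, so the scale cancels.

\begin{lemma}\label{lem:decomp}
Suppose that (i) and (iii) hold and that $\Phi\ge\lambda/4$. Then $F=Z+\sum X$, with one matrix $X$ for each layer $(\cC,\varphi)$ of the phase, such that
\begin{itemize}
\item each column of $X$ is a linear combination of the $\varphi_S$, $S\in\cC$;
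\item $\|X\|_\cC^2=O(L^6)\,\Phi$ for each layer, and $\|Z\|_M^2\le\Phi/4$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{The cutoff functions.} Fix $\sigma$ and $v$. For each coordinate $i$, at most one shift gives $\dist(z_i,\mathbb Z)<1/(4L)$. So at least $L$ shifts have $\beta_{\sigma,a}(v)\ge1/(4L)$, and $\sum_a\beta_{\sigma,a}(v)\ge1/4$.

We have $|\beta_{\sigma,a}(u)-\beta_{\sigma,a}(v)|\le\rho(u,v)/\sigma$. If $u$ and $v$ have different labels, an integer separates them in some coordinate, so both values of $\beta_{\sigma,a}$ are at most $\rho(u,v)/\sigma$. Hence, for $u,v\in V\cup\{o\}$,
\begin{align}
|\gamma_{\sigma,a}(u)-\gamma_{\sigma,a}(v)|&\le12L\,\rho(u,v)/\sigma,\label{eq:lip}\\
\gamma_{\sigma,a}(u),\ \gamma_{\sigma,a}(v)&\le4\rho(u,v)/\sigma\quad\text{if their $(\sigma,a)$-labels differ.}\label{eq:cut}
\end{align}

\emph{Telescoping.} In each class of nodes of $V\cup\{o\}$ with equal $(\sigma,a)$-label, choose a representative. Choose $o$ for its own class. Let $r_{\sigma,a}(v)$ be the representative of $v$. By (i), $\|F_{r_{\sigma,a}(v)}-F_v\|\le\sigma$. Define a matrix $F^\sigma$ by
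\[
F^\sigma_v=\sum_a\gamma_{\sigma,a}(v)\,F_{r_{\sigma,a}(v)} .
\]
At the smallest scale, $\|F^\sigma_v-F_v\|\le2^{-L}$.

Now consider the largest scale. By Lemma~\ref{lem:layer}, $0\preceq B_t\preceq M^{-1}$ for every $t$, so $\Phi\le\tr M$ and all rows of $F$ have norm $n^{O(1)}$. A term of $F^\sigma_v$ vanishes if $v$ has the label of $o$. Otherwise \eqref{eq:cut} bounds its weight by $4\rho(v,o)2^{-L}$. So at this scale $\|F^\sigma_v\|\le n^{O(1)}L^22^{-L}$. It follows that
\[
Z=F-\sum_{\sigma<2^L}(F^\sigma-F^{2\sigma})
\]
satisfies $\|Z\|_M^2\le\lambda/16\le\Phi/4$ when $C$ is large.

Since $\sum_a\gamma_{\sigma,a}=\sum_b\gamma_{2\sigma,b}=1$, we have $F^\sigma-F^{2\sigma}=\sum_{a,b}Y^{\sigma,a,b}$, where
\[
Y^{\sigma,a,b}_v=\gamma_{\sigma,a}(v)\,\gamma_{2\sigma,b}(v)\,\bigl(F_{r_{\sigma,a}(v)}-F_{r_{2\sigma,b}(v)}\bigr).
\]

\emph{Energy on cells.} Fix a triple, write $Y=Y^{\sigma,a,b}$, and let $\cD$ be the partition into cells. The vector in parentheses is constant on each cell, has norm at most $3\sigma$, and is zero on the cell of $o$.

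If $u$ and $v$ share a cell, \eqref{eq:lip} gives $\|Y_u-Y_v\|=O(L)\rho(u,v)$. If they do not, \eqref{eq:cut} gives $\|Y_u\|,\|Y_v\|\le12\rho(u,v)$. Taking $u=o$ shows that $\|Y_v\|\le12\rho(v,o)$ for all $v$. By \eqref{eq:block} and (i),
\[
\|Y\|_\cD^2=O(L^4)\,\Phi .
\]

\emph{From cells to clusters.} Write $Y=\sum_iX^i$ with $X^i_v=\chi_i(v)Y_v$. On each cluster of $\cC_i$, the row $X^i_v$ is $\varphi(v)$ times a fixed vector, as required.

Along an edge of $H$, each $\psi_i$ changes by at most $1/h$. It equals $1/h$ at both ends of an edge of $H$ cut by $\cC_i$. By (iii), $\chi_i$ changes by at most $(L+1)/h$ along edges of $H$, and is at most $1/h$ at the ends of the cut ones. For an edge inside a cluster we use
\[
\|X^i_u-X^i_v\|^2\le2\|Y_u-Y_v\|^2+2(\chi_i(u)-\chi_i(v))^2\|Y_v\|^2 .
\]
For edges between cells and for the ground terms we use $\chi_i\le1$. Summing in \eqref{eq:block} gives
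\[
\|X^i\|_{\cC_i}^2\le2\|Y\|_\cD^2+O(L^2/h^2)\sum_v\Delta_{vv}\|Y_v\|^2 .
\]
Applying $\Delta\preceq\kappa M$ on each cell bounds the last sum by $\kappa\|Y\|_\cD^2$. Since $h^2\ge\kappa$, we get $\|X^i\|_{\cC_i}^2=O(L^6)\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:solver}]
\emph{Convergence.} Since $0\preceq B_t\preceq M^{-1}$, we have $B_tMB_t\preceq B_t$. Hence
\[
\|(I-B_tM)F\|_M^2\le\Phi-\tr(F^TMB_tMF).
\]
In particular, $\Phi$ never increases. Assume that the events of Lemma~\ref{lem:good} hold in all phases, and consider a phase with $\Phi\ge\lambda/4$. For $\theta>0$, apply Lemma~\ref{lem:layer} to the columns of $MF$, taking for $x$ the columns of $\theta X$. Summing over the $\Lambda$ layers gives
\[
2\Lambda\tr(F^TMB_tMF)\ge2\theta\tr\bigl((F-Z)^TMF\bigr)-\theta^2\,O(L^{10})\Phi
\ge\bigl(\theta-\theta^2O(L^{10})\bigr)\Phi .
\]
The last step uses $|\tr(Z^TMF)|\le\|Z\|_M\|F\|_M\le\Phi/2$. Taking $\theta=\Theta(L^{-10})$, we see that the phase multiplies $\Phi$ by at most $1-\Omega(L^{-14})$.

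Initially $\Phi=\tr M\le n^{O(1)}$. So $\Phi\le\lambda/4$ after $T=O(L^{15})$ phases. Then
\[
\|Fx\|_M^2\le\Phi\|x\|^2\le\tfrac14\|x\|_M^2\qquad\text{for every }x.
\]
Each sweep halves the error, and $O(\log(n/\epsilon))$ sweeps suffice.

\emph{Cost in (a).} A clustering is one breadth-first search in which node $u$ starts at time $hL-\delta_u$, with fractional parts breaking ties. Each node announces its cluster once and records its parent. A second search, from the ends of the cut edges, gives $\psi_i$. Both take $O(hL)$ rounds and send $O(1)$ numbers per edge.

All other communication consists of exchanges between neighbors, and of convergecasts and broadcasts on the cluster trees of one layer. These trees are disjoint and have depth at most $hL$. The construction and the sweeps use $\polylog(n/\epsilon)$ such operations in total, on a schedule that all nodes know in advance. With $k$ right-hand sides, an operation is pipelined in $O(hL+k)$ steps and sends $O(k)$ numbers per edge.

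\emph{Part (b).} Let every $\cC_i$ be the partition into components of $H$, so that $\psi_i=1$. Lemma~\ref{lem:decomp} and the convergence proof are unchanged. Each operation on clusters is now a \emph{part-wise aggregation}. That is, $V$ is partitioned into connected parts, each node knows which neighbors are in its part, and each must learn the sum of the values in its part. Haeupler, Hershkowitz and Wajc \cite{HHW} solve this w.h.p.\ in $\tO(\sqrt n+D)$ rounds and $\tO(m)$ messages.
\end{proof}

\section{A Fast, Message-Efficient Random Walk Algorithm}\label{sec:walk}

\subsection{Description of the Algorithm}
We compute a close underestimate $q$ of the distribution of the destination. Almost always we sample from $q$, and a rarely used slow step supplies the missing mass. The reduction to linear systems is in the spirit of \cite{OSV,SV}. It rests on the following lemma, proved in Appendix~\ref{app:poly}.

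\begin{lemma}\label{lem:poly}
For every integer $j\ge8L$ there is a polynomial $p(y)=\sum_ip_iy^i$ of degree $O(L^2)$, with rational coefficients of size $2^{O(L^2)}$, such that
\[
\Bigl|\,p\Bigl(\frac1{1+ju}\Bigr)-(1-u)^j\Bigr|\le3e^{-L}\qquad\text{for all }u\in[0,1].
\]
\end{lemma}

Let $j=\lfloor\ell/2\rfloor$. Algorithm \textsc{Light-Random-Walk} has four steps.
\begin{enumerate}
\item The source grows a breadth-first tree to depth at most $\lceil\sqrt{\ell L}\rceil$, and detects termination by an echo. Let $U$ be the set of nodes reached. Let $A_U$, $W_U$ and $K$ be the principal submatrices of $A$, $W$ and $P$ on $U$.

\item Let $x_0=K^{\ell-2j}\mathbf 1_s$ and $R=(I+j(I-K^2))^{-1}$. For $i=1,\dots,\deg p$, compute $x_i=Rx_{i-1}$ by solving
\begin{equation}\label{eq:sys}
\begin{pmatrix}(j+1)W_U&-jA_U\\-jA_U&jW_U\end{pmatrix}
\begin{pmatrix}x_i\\x_i'\end{pmatrix}=\begin{pmatrix}W_Ux_{i-1}\\0\end{pmatrix}
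\end{equation}
to accuracy $2^{-2L^3}$ with Theorem~\ref{thm:solver}.

\item Each node of $U$ exchanges its computed values with its neighbors and checks that its residuals in \eqref{eq:sys} are at most $2^{-L^3}$. A convergecast collects the results. If all checks pass, set
\[
q(v)=\max\Bigl\{0,\ \frac{d(v)}{d(s)}\sum_ip_ix_i(v)-e^{-L/2}\Bigr\}\qquad(v\in U),
\]
rounded down to $L$ bits, and set $q=0$ outside $U$. If a check fails, set $q=0$ everywhere.

\item A convergecast computes $\bar q=\sum_vq(v)$. With probability $\bar q$, the source selects a node with distribution $q/\bar q$ by descending the tree. Otherwise it collects the whole network and $q$, and samples locally from $(P^\ell(s,\cdot)-q)/(1-\bar q)$.
\end{enumerate}
If $j<8L$, we compute $K^\ell\mathbf 1_s$ by $\ell$ multiplications and use it in place of $\sum_ip_ix_i$.

\subsection{Analysis}
\begin{theorem}\label{thm:walk}
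For $\ell\le n^{O(1)}$, the output of \textsc{Light-Random-Walk} has distribution exactly $P^\ell(s,\cdot)$. W.h.p., the algorithm takes $\tO(\sqrt\ell)$ rounds, sends $\polylog(n)$ messages per edge, and has $\|q-P^\ell(s,\cdot)\|_1\le n^{-c}$ for any prescribed constant $c$. A variant takes $\tO(\min\{\sqrt\ell,\sqrt n+D\})$ rounds and $\tO(m)$ messages w.h.p.
\end{theorem}
\begin{proof}
\emph{The systems.} Eliminating $x_i'=Kx_i$ from \eqref{eq:sys} gives $x_i=Rx_{i-1}$. The matrix in \eqref{eq:sys} is a network matrix on a graph with two copies of each node of $U$. We join the two copies by an edge of weight zero, and $G[U]$ simulates this graph with constant overhead. After scaling by the diagonal, the off-diagonal block has norm at most $\sqrt{j/(j+1)}$. So the matrix is $(2j+2)$-conditioned. By Theorem~\ref{thm:solver}(a), Steps 1--3 have the stated cost, and w.h.p.\ all checks pass.

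\emph{Exactness.} The operator $K$ is self-adjoint for the inner product weighted by $d$, and its spectrum lies in $[-1,1]$. In the corresponding norm, $R$ is a contraction, and Lemma~\ref{lem:poly} gives $\|p(R)-K^{2j}\|\le3e^{-L}$. So whenever the checks pass, each entry of $\sum_ip_ix_i$ is within $n^{O(1)}e^{-L}$ of the same entry of $K^\ell\mathbf 1_s$. Since $K^\ell(s,v)=K^\ell(v,s)d(v)/d(s)$, we get
\[
K^\ell(s,v)-3e^{-L/2}\le q(v)\le K^\ell(s,v)\le P^\ell(s,v)\qquad(v\in U).
\]
Thus $0\le q\le P^\ell(s,\cdot)$ in every execution, and Step 4 samples exactly from $P^\ell(s,\cdot)$.

\emph{The slow step is rare.} Carne's bound \cite{Carne} states that
\[
P^t(s,v)\le2\sqrt{d(v)/d(s)}\;e^{-\dist(s,v)^2/(2t)}.
\]
Summing over $t\le\ell$ and $v\notin U$, the walk leaves $U$ with probability at most $n^{O(1)}e^{-L/2}$. Hence $1-\bar q\le n^{O(1)}e^{-L/2}\le n^{-c}$ when the checks pass.

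\emph{The variant.} If $U\ne V$, then $D\ge\sqrt\ell$ and nothing needs to change. If $U=V$, then Step 1 ends in $O(D)$ rounds and tells $s$ the diameter to within a factor of two. The source then chooses the faster of the two parts of Theorem~\ref{thm:solver}.
\end{proof}

\subsection{Extension to $k$ Random Walks}
\begin{theorem}\label{thm:many}
Suppose that $k\le n^{O(1)}$ walks are requested, from arbitrary sources that know $k$, each of length at most $\ell\le n^{O(1)}$. Their destinations can be sampled exactly and independently, w.h.p.\ in $\tO(\sqrt\ell+k)$ rounds and with $\tO(k)$ messages per edge.
\end{theorem}
\begin{proof}
We run $k$ copies of the algorithm with random delays, as in \cite{LMR,Gha}. W.h.p., each copy on its own lasts $\tO(\sqrt\ell)$ rounds and sends at most $\nu=\polylog(n)$ messages per edge. Divide time into slots of $O(L)$ rounds. Each source delays its copy by a uniform number of slots in $\{1,\dots,k\nu\}$. The copy then performs one round per slot, with its messages tagged.

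Fix the coins of the copies, a slot and a direction of an edge. The number of messages due there is a sum of independent indicators with total mean at most one. By Chernoff's bound, w.h.p.\ no slot overflows. This gives the cost.

An overflow does not affect the distribution. In Step 2, late messages are ignored. In the other steps, nodes wait for the messages they need. The inequality $q\le P^\ell(s,\cdot)$ holds for any set $U\ni s$ and any values that pass the checks. Each source tosses the coins of Step 4 after its $q$ is fixed. So each output has the correct distribution conditional on all earlier coins, and the outputs are independent.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
In this section, an algorithm \emph{uses} given numbers of rounds and messages if, on every network considered, it stays within them with probability at least $0.99$. All parameters are taken sufficiently large.

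\subsection{Rounds and Messages Separately}
A source of degree one needs $\Omega(k)$ rounds to learn $k\le n$ destinations in the worst case, as noted in \cite{DNPT10}. The next theorem applies known techniques, and its proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Every algorithm for Single Random Walk uses
\begin{enumerate}
\item[(a)] $\Omega(\sqrt\ell)$ rounds on cycles with $n\ge10\sqrt\ell$;
\item[(b)] $\tilde\Omega(\sqrt n)$ rounds on some weighted networks of diameter $O(\log n)$, with $\ell=O(n^3)$;
\item[(c)] $\Omega(m)$ messages on some unweighted networks, with $\ell=n^5$, for all even $n,m$ with $2n\le m\le n^2/5$.
\end{enumerate}
\end{theorem}

Part (a) with $n=\Theta(\sqrt\ell)$ also gives $\Omega(D)$. So none of the terms $\sqrt n$, $D$ and $m$ in Theorem~\ref{thm:walk} can be improved by more than logarithmic factors. The same holds for the terms $\sqrt\ell$ and $k$ in the round bound of Theorem~\ref{thm:many}.

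\subsection{A Trade-off for Short Walks}
For short walks, token forwarding sends fewer messages than our algorithm. We show that every substantially faster algorithm must pay for the size of the network. The proof uses the birthday argument of \cite{GR}, on a graph that hides a cycle behind a tree-like local structure.

\begin{theorem}\label{thm:trade}
There is a constant $c>0$ such that the following holds. Let $r=\lceil10^4\sqrt\ell\rceil$ and $n=rN$, with $\ell$ and $N$ large. An algorithm for Single Random Walk on unweighted $4$-regular $n$-node networks cannot use both at most $c\ell/\log n$ rounds and at most $c\sqrt N=\Theta(\sqrt n/\ell^{1/4})$ messages.
\end{theorem}

For $\ell=n^a$ with $0<a<2/5$, one can achieve $O(\ell)$ messages, and one can achieve $\tO(\sqrt\ell)$ rounds. By the theorem, every algorithm misses one of these bounds by a polynomial factor.

\begin{proof}
\emph{The network.} Take $r$ groups of $N$ nodes, indexed by $\mathbb Z_r$. For each $i$, join group $i$ to groups $i+1$ and $i+2$ by independent uniform perfect matchings. Each node has one port of each \emph{type} $\pm1,\pm2$, which is the change of group along that port. Assign port numbers and the IDs $1,\dots,n$ at random, and put $s$ in group $0$.

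The graph is simple and $4$-regular. It is connected with probability $1-O(1/N)$. Indeed, two independent cycles in the graph of groups induce two independent uniform permutations of group $0$, and these generate a transitive group with that probability \cite{Dixon}.

Call a node \emph{typical} if its group is at cyclic distance between $\sqrt\ell/100$ and $100\sqrt\ell$ from $0$. The group of a walker changes by independent uniform steps in $\{\pm1,\pm2\}$. By the central limit theorem, the destination is typical with probability at least $0.9$.

\emph{What the algorithm sees.} Suppose that an algorithm meets both bounds. Stop it when it would exceed $T=c\ell/\log n$ rounds or $\mu=c\sqrt N$ messages. A node is \emph{touched} if it is $s$, has sent or received a message, or is the output. Reveal the position of a node when it is first touched, and the other end of a port when the port is first used. In each round, touch all senders before revealing any port.

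Compare this with an ideal experiment. There, a newly used port always leads to a uniformly random untouched ID, placed in the group that the type of the port dictates. A node other than $s$ that is touched in any other way gets a uniformly random group. At most $2\mu+2$ nodes are touched. So each revelation differs from the ideal one by $O(\mu/N)$ in total variation, and the two experiments differ by $O(\mu^2/N)=O(c^2)$.

\emph{The ideal experiment.} The used edges form a forest of depth at most $T$, with $s$ as one of its roots. The execution is independent of the groups and of the port types. Condition on the execution.

A node outside the tree of $s$ has a uniform group, so it is typical with probability at most $0.03$. Along a path from $s$, the types $g_1,g_2,\dots$ form a Markov chain: $g_1$ is uniform, and $g_{t+1}$ is uniform on the three types other than $-g_t$. Thus $\mathbb E[g_{t+1}\mid g_t]=g_t/3$, and $g_1+\dots+g_t+g_t/2$ is a martingale with bounded increments. By Azuma's inequality and a union bound, with probability $1-o(1)$ the whole tree of $s$ lies within $O(\sqrt{T\log n})$ groups of group $0$. For small $c$, this is less than $\sqrt\ell/100$.

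So the stopped algorithm outputs a typical node with probability at most $0.03+O(c^2)+o(1)$. Correctness requires at least $0.89-O(1/N)$, a contradiction.
\end{proof}

\section{Applications}\label{sec:apps}

\subsection{Estimating Mixing Times from Many Sources}
Assume that $G$ is not bipartite, and let $\pi$ be its stationary distribution. As in \cite{DNPT10}, let $\tau^x(\epsilon)$ be the least $t$ with $\|P^t(x,\cdot)-\pi\|_1<\epsilon$. For one source, \cite{DNPT10} gives a coarse estimate in $\tO(n^{1/2}+n^{1/4}\sqrt{D\tau})$ rounds, and Molla and Pandurangan \cite{MP} give a precise one in $\tO(\tau)$ rounds. Chebyshev approximation gives $\tO(D+\sqrt\tau)$ rounds with $\tO(m\sqrt\tau)$ messages.

\begin{theorem}
Let $\epsilon,\delta\ge n^{-O(1)}$. Given $k$ sources that know $k$, let $\tau$ be the largest of their values $\tau^x(\epsilon)$. W.h.p., each source $x$ can find $t$ with $\tau^x(\epsilon+\delta)\le t\le\tau^x(\epsilon)$, in $\tO(D+\sqrt\tau+k)$ rounds and with $\tO(k)$ messages per edge.
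\end{theorem}
\begin{proof}
A source first learns $\sum_vd(v)$ by a breadth-first search. To test a value $t$, it runs Steps 1--3 of \textsc{Light-Random-Walk} and computes $\|q-\pi\|_1$ on its tree. The test passes if this is below $\epsilon+\delta/2$. The true distance to $\pi$ is nonincreasing in $t$. So, by Theorem~\ref{thm:walk}, w.h.p.\ the test passes for $t\ge\tau^x(\epsilon)$ and fails for $t<\tau^x(\epsilon+\delta)$.

Doubling and binary search find a $t$ that passes while $t-1$ fails, unless $t=0$ passes. This takes $O(\log n)$ tests, of lengths $O(\tau)\le n^{O(1)}$. Each source sends $\polylog(n)$ messages per edge, so random delays combine the $k$ searches as in Theorem~\ref{thm:many}.
\end{proof}

\subsection{Personalized PageRank}
The personalized PageRank vector of a distribution $b$, with restart probability $\alpha$, is the solution of $y=\alpha b+(1-\alpha)P^Ty$.

\begin{theorem}
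Let $\alpha\in(0,1)$ have $O(\log n)$ bits. On an undirected network, any $k$ personalized PageRank vectors can be computed w.h.p.\ to entrywise error $n^{-c}$, each node learning its own entries, in $\tO(\alpha^{-1/2}+k)$ rounds and with $\tO(k)$ messages per edge.
\end{theorem}
\begin{proof}
We have $y=Wx$, where $(W-(1-\alpha)A)x=\alpha b$. This network matrix is $(1/\alpha)$-conditioned. Apply Theorem~\ref{thm:solver}(a).
\end{proof}

\section{Concluding Remarks}
On undirected networks, the square-root speed-up of a random walk needs only polylogarithmic use of each edge. Several questions remain. On networks of small diameter, we have shown the round bound to be optimal only for long weighted walks. How fast can shorter walks be sampled there with $\tO(m)$ messages? For short walks, there is a gap between the $\Omega(\sqrt n/\ell^{1/4})$ messages of Theorem~\ref{thm:trade} and our $\tO(m)$. Our algorithm returns destinations and does not tell intermediate nodes their positions on the walk. Finally, the exponent of the logarithm is large, and Lemma~\ref{lem:decomp} uses symmetry. A practical version and a directed version would both be of interest.

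\appendix
\section{Omitted Details of Section~\ref{sec:solver} (Rounding)}\label{app:round}
Let $\eta=2^{-C'L}$ for a large constant $C'$. The values $\varphi(v)$ are rounded once to multiples of $\eta$ and stored. We define $J$, $B_t$ and $F$ exactly from the stored values, so Lemma~\ref{lem:layer} holds without error.

A nonzero $\varphi_S$ has $\varphi_S^TM\varphi_S\ge\lambda\eta^2$. So $J$ can be applied to a vector of polynomial size, with any additive error $\eta'$, using numbers of $O(L+\log(1/\eta'))$ bits. Each factor $I-B_tM$ is a contraction for $\|\cdot\|_M$. The errors of successive steps therefore add up and are not amplified. Hence $O(L+\log(1/\epsilon))$ bits suffice for the sweeps.

For the same reason, with the Gaussians rounded to $O(L)$ bits, the computed test vectors are w.h.p.\ within $\eta$ of the exact ones. Lemma~\ref{lem:good}(i) then holds up to an additive $2\eta$. In Lemma~\ref{lem:decomp}, this error and the rounding of $\varphi$ change each bound by at most $2^{O(L)}\eta$. That is negligible against $\Phi\ge\lambda/4$, and the error in the sum is absorbed into $Z$. Finally, rounding the $\delta_u$ to $O(L)$ bits leaves all clusters unchanged w.h.p.

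\section{Omitted Proof of Section~\ref{sec:walk} (Lemma~\ref{lem:poly})}\label{app:poly}
Put $\epsilon=e^{-L}$, $y=1/(1+ju)$ and $z=1-y\in[0,j/(j+1)]$. Then $(1-u)^j=g(z)$, where
\[
g(z)=\Bigl(1-\frac{z}{j(1-z)}\Bigr)^j .
\]
Let $r=2j/(2j+1)$. The expression in parentheses maps the complex disc $|z|\le r$ to a disc that has a diameter inside the real interval $[-1,1+1/(2j)]$. So $|g|\le2$ there, and the $i$th Taylor coefficient of $g$ is at most $2r^{-i}$ in absolute value.

Let $g_N$ be the Taylor polynomial of degree $N$. Since $z\le r$, we always have $|g_N(z)|\le2(N+1)$. If $y\ge1/(8L)$, then $z/r\le1-1/(16L)$, because $j\ge8L$. In that range, $|g_N(z)-g(z)|\le\epsilon$ for some $N=O(L^2)$.

Let $\zeta(y)=\Pr[\mathrm{Bin}(N',y)\ge N'/(4L)]$. This is a polynomial of degree at most $N'$, with values in $[0,1]$ for $y\in[0,1]$. By Chernoff's bound, for some $N'=O(L^2)$ we have $\zeta\ge1-\epsilon$ when $y\ge1/(2L)$, and $\zeta\le\epsilon/(N+1)$ when $y\le1/(8L)$. Also, $y\le1/(2L)$ implies $ju\ge L$, and hence $g(z)\le\epsilon$.

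Take $p(y)=\zeta(y)\,g_N(1-y)$. For $y\ge1/(8L)$, the error is at most $|g_N-g|+(1-\zeta)g\le2\epsilon$. For smaller $y$, it is at most $\zeta|g_N|+g\le3\epsilon$. Expanding in powers of $y$ gives rational coefficients of size $2^{O(N+N')}$.\qed

\section{Omitted Proof of Section~\ref{sec:lower} (Theorem~\ref{thm:lower})}\label{app:lower}
In (a) and (c), choose the IDs at random from $\{1,\dots,n^3\}$. If the output is independent of the choice of the IDs of some set of nodes, it names one of them with probability $o(1)$.

(a) With probability at least $1/2$, the destination is at distance at least $\sqrt\ell/2$ from $s$. In fewer rounds than this, the IDs of such nodes cannot influence $s$.

(b) Suppose that the nodes know which incident edges belong to a subgraph $H$. Deciding with small constant error whether $s$ and $t$ are connected in $H$ needs $\tilde\Omega(\sqrt n)$ rounds on some networks of diameter $O(\log n)$ \cite{DHK}. We may assume that $s$ has an edge in $H$.

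Let $\ell=100n^3$. Give the edges of $H$ weight $\omega=100n\ell$, and the other edges weight $1$. Let $t$ simulate a new leaf $t'$, attached to it with weight $100n^2\omega$. The walk from $s$ uses an edge of weight $1$ with probability at most $0.01$. So if $s$ and $t$ are not connected in $H$, it ends in $\{t,t'\}$ with probability at most $0.01$.

If they are connected, the walk reaches $t$ with probability at least $0.98$, since expected hitting times in $H$ are at most $n^3$. By reversibility, $P^i(t,v)\le d(v)/d(t)$ for all $i$. These bounds sum to at most $0.01$ over $v\notin\{t,t'\}$. So the walk ends in $\{t,t'\}$ with probability at least $0.97$. A constant number of samples decides connectivity.

(c) We use the dumbbell argument of \cite{KPP}. Take two copies of a graph with $n/2$ nodes and $m/2$ edges that contains the square of a spanning cycle. Put $s$ in the first copy. Choose uniform edges $ab$ and $a'b'$, one in each copy, and replace them by $aa'$ and $bb'$ on the same ports. The result is connected and not bipartite. So after $n^5$ steps the walk is in the second copy with probability $1/2-o(1)$.

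Until a message crosses a new edge, the execution agrees with the execution on the two unmodified copies. In that execution the IDs of the second copy do not influence $s$. Hence a message must cross with probability at least $1/2-o(1)$. But the first $\mu$ messages of the unmodified execution use $ab$ or $a'b'$ with probability at most $2\mu/m$. So an algorithm that uses $\mu$ messages has $2\mu/m+0.01\ge1/2-o(1)$.\qed

\end{document}
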